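\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Frb}{\mathcal{F}_{r,\beta}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\eps}{\varepsilon_n}
\DeclareMathOperator{\tent}{tent}
\DeclareMathOperator{\Imb}{Imb}

\title{MEIER: Half a Derivative in Time Suffices for\\ Kolmogorov-Arnold Survival Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical estimators of survival curves need no smoothness in time, but the guarantees for neural hazard models do. For a log-hazard given by a Kolmogorov-Arnold Network (KAN), the survival function is known to be estimable at the dimension-free rate $n^{-r/(2r+1)}$, up to a logarithm, when every edge has $r$ derivatives, including the edges that carry time. We determine how much regularity in time this rate requires, and find that the answer depends on depth. Networks of depth at most two require none. From depth three on, with at least four covariates and width at least five, the critical H\"older exponent of the time edges is exactly $\frac12-\frac1{4r}$. Below it, time edges of exponent $\beta$ give the minimax rate $n^{-(4r\beta+1)/(8r\beta+4)}$, up to logarithms, in every sufficiently large dimension and width. We also find the minimax exponent for arbitrary measurable time edges in every dimension and width. These rates are polynomially faster than any rate attainable for the hazard, and they hold under unknown covariate-dependent censoring.
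\end{abstract}

\section{Introduction}

A prognosis is usually reported as a survival curve, and the hazard serves as a means of computing it. Classical methods exploit this distinction. The Kaplan-Meier estimator, the Cox model with Breslow's baseline, and Aalen's additive model estimate an integral of the hazard directly, so none of them needs the hazard to be smooth in time \cite{abgk}. This is valuable because effects may begin after a delay, or change abruptly when treatment changes.

Neural hazard models take time as one more input and obtain the survival curve by integrating the fitted network. Boulitsakis Logothetis, Wood and Li\`o \cite{kaplan} do this with Kolmogorov-Arnold Networks (KANs) \cite{kan}. In their model, KAPLAN-HR, one layer gives an additive proportional hazards model, and further layers introduce interactions and time-varying effects. If all edges have $r$ derivatives, they prove the rate $n^{-r/(2r+1)}\sqrt{\log n}$ for the hazard and transfer it to the survival function by a Lipschitz bound.

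That argument makes the survival curve pay for any roughness in time. If the time edges are only $\beta$-H\"older, no estimator of the hazard converges faster than $n^{-\beta/(2\beta+1)}$. It is unclear whether integration can repair this, since an unknown nonlinear network stands between the rough edges and the integral.

We show that it can, to an extent that depends on depth (Table~\ref{tab}). Our contributions are: (i) At depth at most two, the survival function can be estimated at the rate $n^{-r/(2r+1)}$ with no regularity in time, whatever the width. (ii) At any depth, a two-stage estimator, MEIER (mixture estimation with integrated-error refitting), attains the same rate once $\beta>\frac12-\frac1{4r}$. (iii) From depth three on this threshold cannot be lowered, and we give the minimax exponent below it, both for large dimension and width and for $\beta=0$.

\begin{table}[ht]
\centering\small
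\caption{Minimax exponents for the survival function, with $d$ covariates, width $Q$, $\beta$-H\"older time edges and $r$ derivatives on the other edges. The exponent for the hazard is at most $\beta/(2\beta+1)$.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Depth & Time edges & Exponent\\
\midrule
$\le2$ & any $\beta\ge0$ & $\frac r{2r+1}$\\
$\ge3$ & $\beta\ge\frac12-\frac1{4r}$, or bounded variation & $\frac r{2r+1}$\\
$\ge3$ & $1/\min\{d,Q-1\}\le\beta<\frac12-\frac1{4r}$ & $\frac{4r\beta+1}{8r\beta+4}$\\
$\ge3$ & $\beta=0$ & $\min\{\frac r{2r+1},\frac{2r+q}{4r+4q}\}$, \ $q=\min\{d,Q\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We observe $n$ independent copies of $(X,Y,\Delta)$, where $X\in\mathcal X=[0,1]^d$ has law $P_X$, $Y=\min\{T,C\}$ and $\Delta=\1\{T\le C\}$. The conditional hazard of $T$ on $[0,1]$ is $e^{g(\x,t)}$. We regard the hazard, cumulative hazard and survival function at time $t$ as functions of $\x$:
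\[
\lambda_t=e^{g(\cdot,t)},\qquad \Lambda_t=\int_0^t\lambda_s\,ds,\qquad S_t=e^{-\Lambda_t}.
\]

\paragraph{Hazard model} A KAN layer maps $\mathbf z$ to $\big(\sum_i\varphi_{i,j}(z_i)\big)_j$, and the univariate functions $\varphi_{i,j}$ are its edges. Take $D$ layers with input $(\x,t)$, hidden width $Q$ and scalar output. The first layer is a sum $F(\x)+G(t)$, a factorisation that \cite{kaplan} use to speed up training. Writing $\Psi$ for the composition of the other layers,
\begin{equation}\label{eq:H}
\lambda_t=H(\cdot,G(t)),\qquad H(\x,b):=\exp\Psi\big(F(\x)+b\big).
\end{equation}
For $D=1$ we set $Q=1$ and $\Psi=\mathrm{id}$. We call $G_1,\dots,G_Q$ the \emph{time edges} and $H$ the \emph{hazard map}.

Fix an integer $r\ge1$, $\beta\in[0,1]$ and $M>0$. The class $\Frb$ consists of the networks $g$ whose time edges are Borel functions with
\[
|G_j(t)|\le M,\qquad |G_j(t)-G_j(s)|\le 2M|t-s|^\beta,
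\]
and whose other edges have $W^{r,\infty}(\mathbb R)$ norm at most $M$. The class grows as $\beta$ decreases, and at $\beta=0$ the time edges are arbitrary bounded measurable functions. The class of \cite{kaplan} is contained in $\mathcal F_{r,1}$, after extending its edges to $\mathbb R$ and enlarging $M$. All hazard maps are bounded on $\mathcal X\times[-M,M]^Q$ by $B:=e^{M\max\{Q,d+1\}}$.

\section{Methodology}\label{sec:method}

By \eqref{eq:H}, $\Lambda_t/t$ is a mixture of the functions $H(\cdot,b)$. We therefore fit mixtures of networks that differ only in the values of their time edges. The horizon $\tau$ and the positivity constant $c$ are those of (A3) below.

\paragraph{Building blocks} Put $\eps=n^{-r/(2r+1)}$. Let $\mathcal H$ be a smallest set of hazard maps that approximates every hazard map within $\eps$ on $\mathcal X\times[-M,M]^Q$. Let $\mathcal B=[-M,M]^Q\cap n^{-1}\mathbb Z^Q$ and $\mathcal N=\{H(\cdot,b):H\in\mathcal H,\ b\in\mathcal B\}$. With $m_0=\binom{Q+r-1}{Q}$, the dimension of the polynomials of degree less than $r$ on $\mathbb R^Q$, define
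\[
\mathcal D_H=\Big\{\sum_{j=1}^{m_0}p_jH(\cdot,b_j):\ b_j\in\mathcal B,\ np_j\in\{0,1,\dots,n\},\ \sum_jp_j\le1\Big\}.
\]

\paragraph{Selection rule} Fix $t\in(0,\tau]$ and cut $(0,t]$ into $L$ equal slots. A \emph{step function} is a family $f=(f_s)_{s\le t}$ of Borel functions $\mathcal X\to[0,B]$ that is constant in $s$ on each slot. We select from a finite set $\mathcal A$ of step functions by least squares, correcting for censoring with balancing weights as in \cite{hw,pham}. For $w\in\mathbb R^n$ put
\[
\Imb(w)=\max_{u,\phi}\frac{\big|n^{-1}\sum_i(w_i-1)u(X_i)\phi(X_i)\big|}{\big(n^{-1}\sum_iu(X_i)^2\big)^{1/2}},
\]
where $\phi\in\mathcal N$, $u\in\{f_s-f'_s:f,f'\in\mathcal A,\ s\le t\}$ and $0/0=0$. Let $w(s)$ be the least-norm minimiser of the convex function $\Imb$ subject to $0\le w_i\le c^{-1}e^B\1\{Y_i\ge s\}$. The rule returns
\begin{equation}\label{eq:select}
\hat f\in\arg\min_{f\in\mathcal A}\ \frac1n\sum_{i=1}^n\Big[\int_0^tf_s(X_i)^2ds-2\Delta_i\1\{Y_i\le t\}\,w_i(Y_i)f_{Y_i}(X_i)\Big],
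\end{equation}
with ties broken in a fixed order.

\paragraph{MEIER} For $\beta>0$, set $L=\lceil(n/\log n)^{1/(2r\beta+1)}\rceil$ and $K=\lceil\sqrt L\rceil$, and split the sample in half.
\begin{enumerate}
\item On the first half, apply \eqref{eq:select} to all step functions whose $L$ values lie in a common $\mathcal D_H$, $H\in\mathcal H$. Call the selected values $\tilde f_1,\dots,\tilde f_L$.
\item On the second half, apply \eqref{eq:select} with a single slot to the functions
\begin{equation}\label{eq:refit}
\frac1L\sum_{l=1}^L\tilde f_l+\frac1K\sum_{j=1}^K(\chi_j-\tilde f_{l_j}),\qquad l_j\in\{1,\dots,L\},\quad \chi_1,\dots,\chi_K\in\mathcal D_H,\quad H\in\mathcal H,
\end{equation}
clipped to $[0,B]$. With $\hat f$ the selected function, return $\hat S_t=e^{-t\hat f}$.
\end{enumerate}
The pilot makes an error in each of its $L$ slots. Only the average of these errors matters, and about $\sqrt L$ terms describe that average accurately enough.

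\paragraph{One-stage variant} When regularity in time is too weak to help, we replace the pilot by a linear space. Given an integer $N$ and a finite list $\mathcal V$ of spaces of bounded Borel functions on $\mathcal X$, apply \eqref{eq:select} with a single slot to the clipped functions
\begin{equation}\label{eq:one}
v+\frac1N\sum_{j=1}^NH(\cdot,b_j),\qquad H\in\mathcal H,\quad b_j\in\mathcal B.
\end{equation}
Here $v$ ranges over a smallest $1/n$-net of the sup-norm ball of radius $4B$ in some $V\in\mathcal V$. Again $\hat S_t=e^{-t\hat f}$. Both estimators are computed at $t=\tau/n,2\tau/n,\dots,\tau$ and extended to $[0,\tau]$ by using the nearest of these times.

\section{Theoretical Analysis}

\paragraph{Assumptions}
\begin{itemize}
\item[(A1)] $T$ and $C$ are independent given $X$.
\item[(A2)] The log-hazard belongs to $\Frb$.
\item[(A3)] $\mathbb P(C\ge\tau\mid X)\ge c$ almost surely, for fixed $\tau\in(0,1)$ and $c\in(0,1]$.
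\end{itemize}
Nothing else is assumed about the covariate and censoring laws, and both are unknown. We use the loss of \cite[Cor.~2]{kaplan} and define the minimax risk by
\[
\Rn^2=\inf_{\hat S}\ \sup\ \E\int_0^\tau\!\!\int_{\mathcal X}(\hat S_t-S_t)^2\,dP_X\,dt,
\]
where the supremum is over all laws satisfying (A1)--(A3).

\begin{theorem}[Depth at most two]\label{thm:two}
If $D\le2$, then $\Rn\asymp n^{-r/(2r+1)}$ for every $\beta\in[0,1]$, every $d$ and every $Q$.
\end{theorem}

Deeper networks have a second term in their rate. Its exponent is
\[
\alpha(q):=\frac{2r+q}{4r+4q},
\]
which decreases from $1/2$ to $1/4$ as $q$ grows, and equals $r/(2r+1)$ at $q=2r/(2r-1)$.

\begin{theorem}[Depth at least three]\label{thm:three}
Let $D\ge3$, $q=\min\{d,Q,1/(2\beta)\}$ and $k=\min\{d,Q-1\}$.
\begin{enumerate}[label=(\roman*)]
\item For every $\beta\in[0,1]$,
\[
n^{-r/(2r+1)}\lesssim\Rn\lesssim n^{-r/(2r+1)}+(\log n/n)^{\alpha(q)}.
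\]
\item If $\beta=0$ or $k\beta\ge1$, then $\Rn\gtrsim n^{-\alpha(q)}(\log n)^{-A}$ for a constant $A$. For $\beta=0$ one can take $A=0$.
\item If $0<k\beta<1$, the bound in (ii) holds with $k/(1+k\beta)$ in place of $q$.
\end{enumerate}
\end{theorem}

In particular, when $k\beta\ge1$ the minimax exponent is
\[
\min\Big\{\frac r{2r+1},\ \frac{4r\beta+1}{8r\beta+4}\Big\},
\]
which involves neither dimension nor width. The lower bounds use uniform covariates and $C\equiv1$, so the cost of depth is not caused by censoring.

\begin{corollary}[Critical regularity]\label{cor:crit}
Let $D\ge3$, $d\ge4$, $Q\ge5$ and $\beta_*=\frac12-\frac1{4r}$. Then $n^{r/(2r+1)}\Rn$ is bounded if $\beta>\beta_*$, is $O(\sqrt{\log n})$ if $\beta=\beta_*$, and grows at least as a positive power of $n$ if $\beta<\beta_*$.
\end{corollary}

\begin{corollary}[Change points]\label{cor:bv}
Replace the H\"older condition on the time edges by the bound $2M$ on their total variation. Then $\Rn\asymp n^{-r/(2r+1)}$ at every depth and width.
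\end{corollary}

\paragraph{Proof outline} Appendix~\ref{app} derives the results from four propositions.
\begin{enumerate}
\item Proposition~\ref{p:select}: Selection bound. The rule \eqref{eq:select} estimates the slot averages of the hazard, however the hazard varies within slots.
\item Proposition~\ref{p:refit}: Refitting bound. Within a slot the time edges move by $O(L^{-\beta})$. Matching their moments approximates the slot average by a short mixture with error $O(L^{-r\beta})$. Refitting then divides the pilot's squared error by $\sqrt L$.
\item Proposition~\ref{p:linear}: Linear approximation bound. The one-stage estimator is accurate if the functions $H(\cdot,b)$ lie near a space of small dimension. At depth two, $H$ is a product of $Q$ factors that each involve one time edge, so this dimension depends on $Q$ only through logarithms.
\item Proposition~\ref{p:lower}: Lower bounds. At depth three, time can steer the frequency of a wave in $\x$. We let the frequency follow a random H\"older path that the data cannot track, and hide one bit in the phase at each frequency.
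\end{enumerate}

\section{Related Work}

\paragraph{Rates for survival models and KANs} The closest result is \cite[Cor.~2]{kaplan}. It gives the rate $n^{-r/(2r+1)}\sqrt{\log n}$ for time edges with $r$ derivatives, and has no accompanying lower bound. SurvKAN \cite{survkan} studies a similar model empirically. Rates for other neural hazard and intensity models are proved for the hazard or the likelihood under smoothness assumptions \cite{deh,nfm,yara}. In regression, rates for compositions are set by their hardest component \cite{hm,sh,lcl}, which here would be the time edges. Beran's estimator \cite{beran} needs no smoothing in time, but it smooths over all $d$ covariates. It is classical that integral functionals of a function can be estimated faster than the function, subject to a smoothness threshold \cite{bm}. Our functional is function-valued, and its integrand $H$ is unknown. We know of no earlier minimax rates for survival curves under compositional hazards that are rough in time.

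\paragraph{Sources of the techniques} Balancing weights are due to earlier work, including \cite{hw} and, for censored data, \cite{pham}. Approximating a mixture by sampling is Maurey's method \cite{pisier}. Its refinement for smoothly parameterised dictionaries comes from \cite{makovoz,sx} and underlies Proposition~\ref{p:linear}. The limiting exponent $1/4$ is that of convex aggregation \cite{jn}. Formula \eqref{eq:refit} is a control variate, and the depth-two argument uses Smolyak's construction \cite{smolyak}. Unpredictable paths with exponential intersection tails were introduced in \cite{bpp,hmo} and used for detection lower bounds in \cite{maze}. We adapt them to H\"older paths in frequency space and to estimation.

\section{Conclusion}

The dimension-free rate for KAN survival curves needs far less regularity in time than the same rate for the hazard. Two layers allow interactions and time-varying effects while keeping the Cox model's indifference to smoothness in time. A third layer loses this property, but half a derivative restores the rate at every depth.

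\paragraph{Limitations} Our estimators search exponentially large finite sets and use the constants of the model, so they establish what is statistically possible and are not practical algorithms. We report no experiments, and we do not know whether integrating a suitably tuned maximum likelihood fit attains these rates. When the second term dominates, our bounds differ by logarithms. For $D\ge3$ and $0<\beta<\min\{\beta_*,1/k\}$ their exponents can also differ, and we leave that case open.

\appendix
\section{Proofs}\label{app}

\subsection{Notation}
Constants $c_1,c_2,\dots$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(d,D,Q,r,\beta,M,\tau,c)$, and $n$ is sufficiently large. We write $\Pn$ for the average over subjects, and $\|\cdot\|$, $\|\cdot\|_n$ for the norms of $L^2(P_X)$ and $L^2(\Pn)$. For families indexed by time, $\|f\|_t^2=\int_0^t\|f_s\|^2ds$ and $\|f\|_{n,t}^2=\int_0^t\|f_s\|_n^2ds$. Given a partition of $(0,t]$ into slots, $\bar\lambda$ is the step function whose value $\bar\lambda_l$ on slot $l$ is the average of $\lambda_s$ there. With a single slot, $\bar\lambda=\Lambda_t/t$ and
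\begin{equation}\label{eq:toS}
\|e^{-t\hat f}-S_t\|^2\le t^2\|\hat f-\Lambda_t/t\|^2\le\|\hat f-\bar\lambda\|_t^2 .
\end{equation}
The squared Hellinger distance is $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. It is subadditive over products, and $d_H$ bounds the total variation distance.

\subsection{Setup}
All node values lie in a fixed compact interval, on which a ball of $W^{r,\infty}$ has sup-norm metric entropy $O(\varepsilon^{-1/r})$ at scale $\varepsilon$ \cite{kt}. The edges of $F$ and $\Psi$ are $M$-Lipschitz, so replacing them one at a time by net elements gives
\begin{equation}\label{eq:count}
\log|\mathcal H|+\log|\mathcal N|\lesssim\eps^{-1/r}=n\eps^2,\qquad \log|\mathcal D_H|\lesssim\log n .
\end{equation}
By the chain rule, the derivatives of a hazard map of order less than $r$ in $(\x,b)$ are uniformly bounded and uniformly Lipschitz on $\mathcal X\times[-M,M]^Q$. Its Taylor polynomials of degree $r-1$ therefore have error $O(h^r)$ at distance $h$.

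Let $H^\circ\in\mathcal H$ be within $\eps$ of the true hazard map, and let $b(s)\in\mathcal B$ be a nearest point to $G(s)$, chosen measurably. Then
\begin{equation}\label{eq:round}
\sup_s\|\lambda_s-H^\circ(\cdot,b(s))\|_\infty\lesssim\eps .
\end{equation}

\subsection{Propositions}
The first three bounds are uniform over $t\in(0,\tau]$ and over the laws satisfying (A1)--(A3).

\begin{proposition}[Selection bound]\label{p:select}
Let $\mathcal A$ be a deterministic finite set of step functions on $L\le n$ slots. Whether run on the whole sample or on half of it, the rule \eqref{eq:select} satisfies
\[
\E\|\hat f-\bar\lambda\|_t^2\lesssim\min_{f\in\mathcal A}\|f-\bar\lambda\|_t^2+\eps^2+\frac{\log|\mathcal A|}n .
\]
\end{proposition}

\begin{proposition}[Refitting bound]\label{p:refit}
For $\beta>0$, MEIER satisfies
\[
\E\|\hat S_t-S_t\|^2\lesssim\eps^2+(\log n/n)^{(4r\beta+1)/(4r\beta+2)}.
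\]
\end{proposition}

\begin{proposition}[Linear approximation bound]\label{p:linear}
Suppose the spaces in $\mathcal V$ have dimension $O(N)$ and $\log|\mathcal V|\lesssim n\eps^2+N\log n$. Suppose one of them is within sup-norm distance $\delta$ of $H^\circ(\cdot,b(s))$ for every $s$. Then the one-stage estimator satisfies
\[
\E\|\hat S_t-S_t\|^2\lesssim\eps^2+\delta^2/N+N\log n/n .
\]
\end{proposition}

\begin{proposition}[Lower bounds]\label{p:lower}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item At every depth $\Rn\gtrsim\eps$, even if the time edges are known to vanish.
\item If $D\ge3$ and $\beta=0$, then $\Rn\gtrsim n^{-\alpha(\min\{d,Q\})}$.
\item If $D\ge3$, $0<\beta<1/2$ and $k=\min\{d,Q-1\}\ge1$, then $\Rn\gtrsim n^{-\alpha(q_-)}(\log n)^{-A}$ for a constant $A$, where $1/q_-=\beta+\max\{\beta,1/k\}$.
\end{enumerate}
\end{proposition}

\subsection{Proofs of the theorems and corollaries}
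Since $S_t$ is $B$-Lipschitz in $t$, upper bounds at the grid times give the same bounds for $\Rn$. The lower bound $\eps$ is Proposition~\ref{p:lower}(a) in every case.

\paragraph{Theorem~\ref{thm:two}} Let $\mathcal V$ contain the space of Lemma~\ref{l:width}(b) for each $H\in\mathcal H$, with $2^p\asymp n^{1/(2r+2)}$ and $N=2^pp^Q$. Proposition~\ref{p:linear} gives
\[
\Rn^2\lesssim\eps^2+n^{-(2r+1)/(2r+2)}(\log n)^{Q+1}\lesssim\eps^2,
\]
because $\frac{2r+1}{2r+2}>\frac{2r}{2r+1}$.

\paragraph{Theorem~\ref{thm:three}} If $q=1/(2\beta)$, the upper bound is Proposition~\ref{p:refit}, since $2\alpha(q)=\frac{4r\beta+1}{4r\beta+2}$. If $q=\min\{d,Q\}$, use the spaces of Lemma~\ref{l:width}(a) in Proposition~\ref{p:linear}, with $N\asymp(n/\log n)^{q/(2r+2q)}$. Then both $\delta^2/N\asymp N^{-1-2r/q}$ and $N\log n/n$ are of order $(\log n/n)^{2\alpha(q)}$.

For $\beta=0$, part (ii) is Proposition~\ref{p:lower}(b). For $\beta>0$, note that $q_-=1/(2\beta)=q$ if $k\beta\ge1$, and $q_-=k/(1+k\beta)$ otherwise. Parts (ii) and (iii) thus follow from Proposition~\ref{p:lower}(c) when $\beta<1/2$. When $\beta\ge1/2$ we have $q_-\le1$, so $n^{-\alpha(q_-)}\le\eps$ and they follow from (a).

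\paragraph{Corollary~\ref{cor:crit}} The sign of $\alpha(q)-r/(2r+1)$ is that of $1/q-2\beta_*$. In the upper bound, $1/q\ge2\beta$. In the lower bound, $k\ge4$, so the reciprocal of the argument of $\alpha$ is at most $\beta+\max\{\beta,1/4\}$. As $\beta_*\ge1/4$, this is less than $2\beta_*$ when $\beta<\beta_*$.

\paragraph{Corollary~\ref{cor:bv}} Let $N\asymp(n/\log n)^{1/(2r+2)}$ and partition $[-M,M]^Q$ into cubes of side $\asymp1/N$. By bounded variation, a $1/N$-separated subset of the range of $G$ has $O(N)$ points. Hence $b(\cdot)$ visits $O(N)$ cubes, and there are $e^{O(N\log n)}$ possible sets of visited cubes. For each such set and each $H\in\mathcal H$, put into $\mathcal V$ the span of the $b$-derivatives of $H$ of order less than $r$ at the centres of those cubes. Proposition~\ref{p:linear} applies with $\delta\lesssim N^{-r}$ and gives $\Rn^2\lesssim\eps^2+(\log n/n)^{(2r+1)/(2r+2)}\lesssim\eps^2$.

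\subsection{Proofs of propositions}

\paragraph{Proof of Proposition~\ref{p:select}} Condition on the covariates. By (A1), the processes
\[
\mathsf M_i(s)=\Delta_i\1\{Y_i\le s\}-\int_0^s\1\{Y_i\ge y\}\lambda_y(X_i)\,dy
\]
are orthogonal counting process martingales \cite{abgk}. The weights $w(s)$ depend only on the covariates and the risk set at $s$, so they are predictable. Fix the best approximation $f\in\mathcal A$ to $\bar\lambda$ in $\|\cdot\|_t$. For $u\in\mathcal A-f$ put
\[
\mathsf b(u)=\int_0^t\Pn\big[(w(s)-1)u_s\lambda_s\big]ds,\qquad
\mathsf m(u)=\frac1n\sum_i\int_0^tw_i(s)u_s(X_i)\,d\mathsf M_i(s).
\]
Since $u$ is constant on slots, $\int_0^tu_s\lambda_s\,ds=\int_0^tu_s\bar\lambda_s\,ds$. The weights vanish off the risk set, so comparing the criterion \eqref{eq:select} at $\hat f$ and at $f$ gives
\begin{equation}\label{eq:basic}
\|\hat f-\bar\lambda\|_{n,t}^2\le\|f-\bar\lambda\|_{n,t}^2+2\mathsf b(\hat f-f)+2\mathsf m(\hat f-f).
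\end{equation}
Let $z\ge0$ and $\rho=(1+z+\log(L|\mathcal A||\mathcal N|))/n$. By union bounds, each of the following holds with probability at least $1-e^{-z}$.
\begin{enumerate}[label=(\roman*)]
\item $|\mathsf b(u)|\lesssim(\sqrt\rho+\eps)\|u\|_{n,t}$ for all $u\in\mathcal A-f$. Indeed, $w_i^*=\1\{Y_i\ge\tau\}/\mathbb P(Y_i\ge\tau\mid X_i)$ is feasible at every $s\le\tau$, by (A3). Its entries are conditionally independent and bounded, with mean one. Hoeffding's inequality gives $\Imb(w(s))\le\Imb(w^*)\lesssim\sqrt\rho$. Now replace $\lambda_s$ by an element of $\mathcal N$ using \eqref{eq:round}, and apply Cauchy-Schwarz in $s$.
\item $|\mathsf m(u)|\lesssim\sqrt\rho\,\|u\|_{n,t}+\rho$ for all $u\in\mathcal A-f$. A martingale started at zero, with jumps at most $a$ in absolute value and predictable variation at most $v$, exceeds $y$ with probability at most $\exp\{-y^2/(2v+2ay)\}$ \cite{vdg}. Here $a\lesssim1/n$ and $v\lesssim\|u\|_{n,t}^2/n$.
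\item For all $f'\in\mathcal A$, each of $\|f'-\bar\lambda\|_t^2$ and $\|f'-\bar\lambda\|_{n,t}^2$ is at most twice the other plus $O(\rho)$. This is Bernstein's inequality, over the covariates, for the i.i.d.\ variables $\int_0^t(f'_s-\bar\lambda_s)^2(X_i)\,ds\in[0,B^2]$.
\end{enumerate}
Insert (i) and (ii) into \eqref{eq:basic}, use $\|\hat f-f\|_{n,t}\le\|\hat f-\bar\lambda\|_{n,t}+\|f-\bar\lambda\|_{n,t}$, and solve the quadratic inequality. With (iii), this gives $\|\hat f-\bar\lambda\|_t^2\lesssim\|f-\bar\lambda\|_t^2+\eps^2+\rho$ with probability at least $1-3e^{-z}$. Integrate over $z$ and use \eqref{eq:count}. Halving the sample changes only constants. \qed

\paragraph{Proof of Proposition~\ref{p:refit}} \emph{Step 1: random short mixtures.} For each slot $l$ we construct a random element $\chi^{(l)}$ of $\mathcal D_{H^\circ}$ such that
\begin{equation}\label{eq:cub}
\|\chi^{(l)}-\bar\lambda_l\|_\infty\lesssim L^{-r\beta}+\eps\ \text{ surely},\qquad\|\E\chi^{(l)}-\bar\lambda_l\|_\infty\lesssim\eps .
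\end{equation}
Let $\mu$ be the law of $b(s)$ for $s$ uniform on the slot. Its support is finite and has diameter $O(L^{-\beta}+1/n)$. The probability measures on this support that share the moments of $\mu$ of degree less than $r$ form a polytope, defined by nonnegativity and $m_0$ linear equations. Every vertex therefore has at most $m_0$ atoms, and $\mu$ is the mean of a random vertex $\mu'$. By Taylor expansion in $b$,
\[
\Big\|\int H^\circ(\cdot,b)\,(\mu'-\mu)(db)\Big\|_\infty\lesssim L^{-r\beta}+1/n .
\]
Let $\chi^{(l)}$ be $\int H^\circ(\cdot,b)\mu'(db)$ with the weights rounded down to multiples of $1/n$. Then \eqref{eq:cub} follows from \eqref{eq:round}.

\emph{Step 2: the pilot.} The first-stage candidates have log-cardinality $O(n\eps^2+L\log n)$ and include every realisation of $(\chi^{(l)})_l$. Since $L^{-2r\beta}\le L\log n/n$, Proposition~\ref{p:select} gives
\[
\E\|\tilde f-\bar\lambda\|_t^2\lesssim\eps^2+L\log n/n .
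\]

\emph{Step 3: the refit.} Condition on the first half. Draw independent pairs $(l_j,\chi_j)$, where $l_j$ is uniform and, given $l_j=l$, $\chi_j$ has the law of $\chi^{(l)}$. The mean of \eqref{eq:refit} is $L^{-1}\sum_l\E\chi^{(l)}$, which is within $O(\eps)$ of $\Lambda_t/t$. Its variance in $L^2(P_X)$, multiplied by $t$, is at most
\[
\frac1K\cdot\frac tL\sum_l\E\|\chi^{(l)}-\tilde f_l\|^2\lesssim\frac{\|\tilde f-\bar\lambda\|_t^2+L^{-2r\beta}+\eps^2}K .
\]
Some realisation does at least as well as the average, and clipping cannot increase its distance to $\Lambda_t/t$. The second-stage candidates have log-cardinality $O(n\eps^2+K\log n)$. Apply Proposition~\ref{p:select} conditionally, and then use Step 2 and \eqref{eq:toS}:
\[
\E\|\hat S_t-S_t\|^2\lesssim\eps^2+\Big(\frac LK+K\Big)\frac{\log n}n\asymp\eps^2+\Big(\frac{\log n}n\Big)^{1-1/(4r\beta+2)}.
\]
This is the stated bound. \qed

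\paragraph{Proof of Proposition~\ref{p:linear}} We may assume $\delta\le B$. With $V$ the space in the hypothesis, write $H^\circ(\cdot,b)=v_b+e_b$ for each visited $b$, where $v_b\in V$ and $\|e_b\|_\infty\le\delta$. Let $b_1,\dots,b_N$ be independent copies of $b(s)$ with $s$ uniform on $(0,t]$. Then
\[
\E H^\circ(\cdot,b_1)-\frac1N\sum_jH^\circ(\cdot,b_j)=\Big(\E v_{b_1}-\frac1N\sum_jv_{b_j}\Big)+\Big(\E e_{b_1}-\frac1N\sum_je_{b_j}\Big).
\]
The first bracket lies in the ball of radius $4B$ in $V$. The second has expected squared norm at most $\delta^2/N$. By \eqref{eq:round}, some candidate \eqref{eq:one} is within $O(\eps+\delta/\sqrt N)$ of $\Lambda_t/t$ in $L^2(P_X)$. By the volume bound for nets, the candidates have log-cardinality $O(n\eps^2+N\log n)$. Proposition~\ref{p:select} and \eqref{eq:toS} finish the proof. \qed

\medskip
The three lower bounds use the Poisson experiment of Lemma~\ref{l:assouad}, and $\eta>0$ denotes a sufficiently small constant.

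\paragraph{Proof of Proposition~\ref{p:lower}(a)} Take $\phi_0\in C_c^\infty(0,1)$ with unit $L^2$ norm, $N=\lceil n^{1/(2r+1)}\rceil$, and $e_j(\x)=\sqrt N\phi_0(Nx_1-j)$ for $0\le j<N$. Let
\[
\lambda^\sigma=1+\eta N^{-r-1/2}\sum_j\sigma_je_j .
\]
Its logarithm is a function of $x_1$ with $W^{r,\infty}$ norm $O(\eta)$. It belongs to $\Frb$: pass $x_1$ through $D-1$ identity layers, and rescale as in Lemma~\ref{l:wave}. Neighbouring laws have $d_H^2\lesssim\eta^2nN^{-2r-1}\le\eta^2$ by \eqref{eq:poisson}. Lemma~\ref{l:assouad} applies with $\gamma\asymp N^{-r-1/2}$ and gives $\Rn^2\gtrsim N^{-2r}\asymp\eps^2$. \qed

The same bumps, with $(t/\tau,\beta)$ in place of $(x_1,r)$, give the classical lower bound $n^{-\beta/(2\beta+1)}$ for the hazard quoted in the introduction.

\paragraph{Proof of Proposition~\ref{p:lower}(b)} Let $q=\min\{d,Q\}$, $h=n^{-1/(2r+2q)}$ and $a=\eta h^r$. Let $\mathcal I$ be the set of points of $\mathbb Z^q\cap[1/h,2/h-1]^q$ with even first coordinate, so $N:=|\mathcal I|\asymp h^{-q}$. For $\kappa\in\mathcal I$ write $\kappa^\sigma=\kappa+(\sigma_\kappa,0,\dots,0)$. Cut $[0,1]$ into $L=n^3$ equal intervals. Independently on each, draw $\kappa$ uniformly from $\mathcal I$ and set $\lambda_t(\x)=1+a\sin(2\pi\x\cdot\kappa^\sigma)$. This hazard is admissible by Lemma~\ref{l:wave}(a), and its mean is
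\[
\lambda^\sigma(\x)=1+\frac aN\sum_{\kappa\in\mathcal I}\sin(2\pi\x\cdot\kappa^\sigma).
\]
Given the covariates, compare the data on one interval with a Poisson process of intensity $\lambda^\sigma$. Under both laws, two or more points occur with probability $O(n^2/L^2)$, and a single point of subject $i$ has density $\lambda^\sigma(X_i)(1+O(n/L))$. The total variation distance is thus $O(n^2/L^2)$ per interval and $O(1/n)$ overall. By \eqref{eq:poisson}, neighbouring intensities $\lambda^\sigma$ give $d_H^2\lesssim na^2/N^2\lesssim\eta^2$. This verifies condition (i) of Lemma~\ref{l:assouad}.

Condition (ii) holds with $e_\kappa=\sqrt2\sin(2\pi\x\cdot\kappa)$ and $\gamma\asymp a/N$. Condition (iii) holds because the variance of $\Lambda_t$ given $\sigma$ is at most $a^2/L=o(a^2/N)$. Hence $\Rn^2\gtrsim a^2/N\asymp n^{-2\alpha(q)}$. \qed

\paragraph{Proof of Proposition~\ref{p:lower}(c)} The frequency can no longer jump, so we let it follow a random H\"older path.

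\emph{Step 1: parameters.} Put $\ell=\log n$. For an integer $J\ge3$ define
\begin{gather*}
U=2^J,\qquad R=U^\beta,\qquad N=R^k,\qquad \Gamma=\max\{1,U/N\},\\
m=\lceil\ell N^2\Gamma/U\rceil,\qquad L=mU,\qquad h=L^{-\beta},\qquad a=\eta h^r,\qquad \nu=na^2/L .
\end{gather*}
Take the least $J$ for which $na^2\le N^2\ell^{-k-2}$. For large $n$ it exceeds $3$. Increasing $J$ by one changes $N$ and $a$ by bounded factors, so
\begin{equation}\label{eq:par}
na^2\asymp N^2\ell^{-k-2},\qquad \nu\Gamma\le\ell^{-k-3},\qquad m\ge\ell N .
\end{equation}
Since $N^2\Gamma=N^{1/(\beta q_-)}$, we have $h\asymp\ell^{-\beta}N^{-1/q_-}$. Hence, up to powers of $\ell$, $N$ equals $n^{q_-/(2r+2q_-)}$ and $a^2/N$ equals $n^{-2\alpha(q_-)}$. In particular, $U$ and $m$ are at most polynomial in $n$, and $n/N^2$ exceeds a positive power of $n$. It remains to show that $\Rn^2\gtrsim a^2/N$.

\emph{Step 2: an unpredictable path.} Let $\tent(u)=(1-|u|)_+$ and $c_1=1/(2^\beta-1)$. With $V_{j,i}$ independent and uniform on $[0,1]^k$, define
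\[
\xi(u)=\sum_{j=0}^{J-1}A_j\sum_{i=1}^{2^{J-j}-1}V_{j,i}\tent(2^{-j}u-i),\qquad 0\le u\le U,
\]
where $A_j=2^{j\beta}$ for $j\le J-2$ and $A_{J-1}=(2c_1+6)R$. The path vanishes at $0$ and $U$, stays in a cube $[0,c_2R]^k$, and satisfies
\[
\|\xi(u)-\xi(u')\|_1\lesssim\sum_j2^{j\beta}\min\{1,2^{-j}|u-u'|\}\lesssim|u-u'|^\beta .
\]
It is adapted to the $\sigma$-fields $\mathcal G_u$ generated by the $V_{j,i}$ with $(i-1)2^j<u$. We need two further properties.
\begin{itemize}
\item[(P1)] If $u_0\ge0$ and $\rho=\min\{u-u_0,U-u\}\ge2$, then $\xi(u)$ has conditional density $O(\rho^{-k\beta})$ given $\mathcal G_{u_0}$. In particular, its density is $O(1/N)$ for $u\in[U/4,3U/4]$.
\item[(P2)] For $u\in[U/4,3U/4]$, the density of $\xi(u)$ is $\gtrsim1/N$ on $[c_1R,(c_1+3)R]^k$.
\end{itemize}
For (P1), choose $j$ with $2^{j+1}\le\rho<2^{j+2}$, and let $i$ be an integer nearest to $2^{-j}u$. Then $0\le j\le J-2$, $1\le i<2^{J-j}$ and $(i-1)2^j>u_0$. So $V_{j,i}$ is not among the generators of $\mathcal G_{u_0}$, and its coefficient in $\xi(u)$ is at least $2^{j\beta}/2$. Conditioning on all other variables gives the bound. For (P2), the levels $j\le J-2$ sum to a point of $[0,c_1R]^k$, while $V_{J-1,1}$ has a coefficient between $(c_1+3)R$ and $(2c_1+6)R$.

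\emph{Step 3: the prior.} Let $\mathcal I=\mathbb Z^k\cap[(c_1+1)R,(c_1+2)R]^k$, so $|\mathcal I|\asymp N$. For $\sigma\in\{0,1\}^{\mathcal I}$ put
\begin{align*}
\omega_\sigma(u)&=\tent(4u/U-2)\sum_{\kappa\in\mathcal I}\sigma_\kappa\big(\tfrac1{30}-\|\xi(u)-\kappa\|_1\big)_+,\\
\psi_\sigma(\x,u)&=\sin\big(2\pi\x\cdot\xi(u)+\omega_\sigma(u)\big).
\end{align*}
At most one summand is nonzero. The phase $\omega_\sigma$ vanishes outside $[U/4,3U/4]$ and is $\beta$-H\"older with a bounded constant.

Cut $[0,1]$ into $m$ blocks of length $U/L$. Independently for each block, toss a fair coin. On heads the block is \emph{silent}: $\xi=0$, $\omega=0$ and $\lambda=1$. On tails draw a fresh path, and set $\lambda_{t_0+u/L}=1+a\psi_\sigma(\cdot,u)$, where $t_0$ is the start of the block. Frequency and phase vanish at the ends of blocks and $hL^\beta=1$, so $h\xi$ and $h\omega$ are $\beta$-H\"older in $t\in[0,1]$ with a constant depending only on $(k,\beta)$. Also $hc_2R=c_2m^{-\beta}\le1$. Lemma~\ref{l:wave}(b) shows that $\log\lambda\in\Frb$.

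\emph{Step 4: separation.} Fix two neighbours that differ at $\kappa$, and write $\psi_0,\psi_1$ for their waves, according to the value of $\sigma_\kappa$. Let $\dot\psi=\psi_1-\psi_0$, and let $\dot\omega(u)\in[0,1/30]$ be the difference of their phases. When $\dot\omega(u)>0$, we have
\[
\dot\psi(\x,u)=\int_0^{\dot\omega(u)}\cos(2\pi\x\cdot\xi(u)+y)\,dy,\qquad
|2\pi\x\cdot(\xi(u)-\kappa)+y|\le\frac{2\pi+1}{30}<\frac14 .
\]
Therefore $\int\dot\psi(\x,u)\cos(2\pi\x\cdot\kappa)\,d\x\ge\dot\omega(u)/4$ for every $u$. By (P2), $\E\int_0^U\dot\omega\,du\gtrsim U/N$. For $t\ge\tau/2$, the interval $[0,t]$ contains at least $m\tau/4$ complete blocks, and the contribution of an incomplete block is nonnegative. So condition (ii) of Lemma~\ref{l:assouad} holds with $e_\kappa=\sqrt2\cos(2\pi\x\cdot\kappa)$ and $\gamma\asymp a/N$.

Given $\sigma$, the blocks are independent, and each adds at most $a/m$ in sup-norm to $\Lambda_t-t$. The variance of $\Lambda_t$ is therefore at most $a^2/m\le a^2/(\ell N)$, which gives condition (iii).

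\emph{Step 5: overlap of two paths.} Put $\Omega_0(v)=N^{-1}+\prod_{j\le k}\min\{1,|v_j|^{-1}\}$. Let $\mathcal E$ be the event that
\[
|\Pn e^{2\pi\mathrm i X\cdot v}|\le\Omega_0(v)\qquad\text{for all }\|v\|_\infty\le2c_2R .
\]
The product in $\Omega_0$ bounds $|\E e^{2\pi\mathrm i X\cdot v}|$. Apply Hoeffding's inequality on a grid whose mesh is a small multiple of $1/N$, and use the Lipschitz property in $v$. Since $n/N^2$ exceeds a power of $n$, this gives $\mathbb P(\mathcal E)\to1$. From now on fix covariates in $\mathcal E$. For $v,v'\in[0,c_2R]^k$ and any phases $y,y'$,
\begin{equation}\label{eq:ov}
\big|\Pn[\sin(2\pi X\cdot v+y)\sin(2\pi X\cdot v'+y')]\big|\le\Omega(v,v'):=\tfrac12\big(\Omega_0(v-v')+\Omega_0(v+v')\big).
\end{equation}
The function $\Omega$ is symmetric and at most $2$, and $\int_{[0,c_2R]^k}\Omega(v,v')\,dv\lesssim\ell^k$.

Let $\xi'$ be an independent copy of $\xi$, and define
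\[
W=\int_0^U\Omega(\xi(u),\xi'(u))\,du,\qquad
W_\kappa=\int_0^U\1\{\dot\omega(u)>0\}\,\Omega(\xi(u),\xi'(u))\,du .
\]
Applying (P1) to both paths on $[U/4,3U/4]$ gives
\begin{equation}\label{eq:Wk}
\E W_\kappa\lesssim U\ell^k/N^2 .
\end{equation}
By (P1) again, for every $u_0\in[0,U]$,
\[
\E\Big[\int_{u_0}^U\Omega(\xi(u),\xi'(u))\,du\ \Big|\ \mathcal G_{u_0},\xi'\Big]\lesssim\ell^k\int_0^U\min\{1,\rho^{-k\beta}\}\,d\rho\lesssim\ell^{k+1}\Gamma,
\]
where we used $U^{1-k\beta}=U/N$. Write $W^p$ as $p!$ times an integral over $u_1<\dots<u_p$, and integrate out $u_p,\dots,u_1$ in turn using this bound. This yields $\E W^p\le p!\,(c_3\ell^{k+1}\Gamma)^p$. By \eqref{eq:par}, $\E\exp(c_4\ell^2\nu W)\le2$ with $c_4=1/(2c_3)$, and hence
\begin{equation}\label{eq:tail}
\E\big[e^{\nu W}\1\{\nu W>1\}\big]\lesssim e^{-c_4\ell^2}.
\end{equation}

\emph{Step 6: indistinguishability.} Consider one block, and let $\E_0$ denote expectation under unit intensity. Let $Z(\psi)$ be the likelihood ratio of the intensity $1+a\psi$ to the unit intensity. The exponential formula for Poisson processes gives
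\[
\E_0[Z(\psi)Z(\psi')]=e^{[\psi,\psi']},\qquad[\psi,\psi']:=\nu\int_0^U\Pn[\psi(X,u)\psi'(X,u)]\,du .
\]
Under the two neighbours, the data in the block have likelihood ratios $Z_j=\frac12+\frac12\E_\xi Z(\psi_j)$, $j=0,1$. Thanks to the silent blocks, both are at least $1/2$. Their squared Hellinger distance is therefore at most $\frac12\E_0(Z_1-Z_0)^2=\frac18\E\,\Xi$, where primes refer to $\xi'$ and
\begin{align*}
\Xi&=e^{[\psi_1,\psi_1']}-e^{[\psi_1,\psi_0']}-e^{[\psi_0,\psi_1']}+e^{[\psi_0,\psi_0']}\\
&=e^{[\psi_0,\psi_0']}\Big\{\big(e^{[\dot\psi,\psi_0']}-1\big)\big(e^{[\psi_0,\dot\psi']}-1\big)+e^{[\dot\psi,\psi_0']+[\psi_0,\dot\psi']}\big(e^{[\dot\psi,\dot\psi']}-1\big)\Big\}.
\end{align*}
By \eqref{eq:ov}, the first line gives $|\Xi|\le4e^{\nu W}$. Since $\dot\psi(\cdot,u)=0$ unless $\dot\omega(u)>0$, the same inequality gives
\[
|[\dot\psi,\psi_0']|\le2\nu W_\kappa,\qquad|[\dot\psi,\dot\psi']|\le4\nu W_\kappa,\qquad|[\psi_0,\dot\psi']|\le2\nu W .
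\]
As $W_\kappa\le W$, the second line gives $|\Xi|\lesssim\nu W_\kappa$ on $\{\nu W\le1\}$. Sum over the $m$ independent blocks and use \eqref{eq:par}, \eqref{eq:Wk} and \eqref{eq:tail}. Given covariates in $\mathcal E$, the two laws satisfy
\[
d_H^2\lesssim\frac{m\nu U\ell^k}{N^2}+me^{-c_4\ell^2}=\frac{na^2\ell^k}{N^2}+me^{-c_4\ell^2}\longrightarrow0,
\]
uniformly over neighbours. Since $\mathbb P(\mathcal E)\to1$, condition (i) holds. Lemma~\ref{l:assouad} gives $\Rn^2\gtrsim a^2/N$. \qed

\subsection{Technical Lemmas}

\begin{lemma}[Linear approximation of hazard maps]\label{l:width}
For every hazard map $H$ and all integers $N,p\ge1$, there is a space of bounded Borel functions on $\mathcal X$ within sup-norm distance $\delta$ of every $H(\cdot,b)$, $b\in[-M,M]^Q$, with
\begin{enumerate}[label=(\alph*)]
\item dimension $O(N)$ and $\delta\lesssim N^{-r/\min\{d,Q\}}$, at any depth;
\item dimension $O(2^pp^Q)$ and $\delta\lesssim2^{-rp}p^Q$, if $D\le2$.
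\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $d\le Q$, take the piecewise polynomials of degree less than $r$ on $\asymp N$ equal subcubes of $\mathcal X$. Otherwise cut $[-M,M]^Q$ into $\asymp N$ equal cubes, and take the span of the $b$-derivatives of $H$ of order less than $r$ at their centres.

(b) Here $H(\x,b)=\prod_{j\le Q}E_j(F_j(\x)+b_j)$, where $E_j$ is the exponential of an output edge, or $E_1=\exp$ if $D=1$. Cut $[-M,M]$ into $2^l$ equal intervals. Let $P_{j,l}(\x,b_j)$ be the Taylor polynomial of degree $r-1$ in $b_j$ of the $j$th factor, about the centre of the interval containing $b_j$. Put $u_{j,l}=P_{j,l}-P_{j,l-1}$, with $P_{j,-1}=0$. Then $|u_{j,l}|\lesssim2^{-rl}$, and as $b_j$ varies, $u_{j,l}(\cdot,b_j)$ stays in a space of dimension at most $2r2^l$. Expand
\[
H=\sum_{l_1,\dots,l_Q\ge0}\ \prod_{j\le Q}u_{j,l_j}.
\]
The terms with $l_1+\dots+l_Q\le p$ lie in a fixed space of dimension $O(\sum_{s\le p}(s+1)^{Q-1}2^s)$. The remaining terms sum to $O(\sum_{s>p}(s+1)^{Q-1}2^{-rs})$.
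\end{proof}

For $\xi\in\mathbb R^k$ with $k\le d$, we write $\x\cdot\xi=\sum_{j\le k}x_j\xi_j$.

\begin{lemma}[Waves at depth three]\label{l:wave}
Let $D\ge3$ and $A_0\ge1$. For all sufficiently small $\eta>0$, independently of $h\in(0,1]$, the function
\[
g(\x,t)=\log\big\{1+\eta h^r\sin\big(2\pi\x\cdot\xi(t)+\omega(t)\big)\big\}
\]
belongs to $\Frb$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\beta=0$, $k\le\min\{d,Q\}$, $\omega=0$, and $\xi$ is Borel with values in $\mathbb Z^k\cap[1/h,2/h]^k$.
\item $k\le\min\{d,Q-1\}$, $h\xi(t)\in[0,1]^k$, $|\omega|\le1$, and $h\xi$ and $h\omega$ are $\beta$-H\"older with constant $A_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), the first layer computes $z_j=\log(1+x_j)+\log(h\xi_j(t))$ for $j\le k$. The second computes $y=\sum_je^{z_j}$, so that $y/h-\x\cdot\xi$ is an integer. In case (b), the first layer computes
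\[
z_j=\log(1+x_j)+\log(1+h\xi_j(t))\quad(j\le k),\qquad
z_{k+1}=-\sum_{j\le k}(1+x_j)+\frac{h\omega(t)}{2\pi}-\sum_{j\le k}h\xi_j(t).
\]
The second computes $y=\sum_{j\le k}e^{z_j}+z_{k+1}=h(\x\cdot\xi+\omega/2\pi)$. In both cases, pass $y$ through $D-3$ identity layers and apply the output edge $\log\{1+\eta h^r\sin(2\pi y/h)\}$, whose $W^{r,\infty}$ norm is $O(\eta)$ uniformly in $h$. Unused edges are zero. The other edges that do not carry time are cut off smoothly outside a fixed interval containing their inputs, so their norms are bounded independently of $h$.

It remains to meet the bound $M$. Multiply the nodes of hidden layer $l$ by a constant $\eta_l\le1$, and put $\eta_0=\eta_D=1$. An edge $\varphi$ of layer $l$ becomes $\eta_l\varphi(\cdot/\eta_{l-1})$, so its norm is multiplied by at most $\eta_l\eta_{l-1}^{-r}$. The time edges are multiplied by $\eta_1$. Choose $\eta_1,\dots,\eta_{D-1}$ and finally $\eta$ small enough, in that order.
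\end{proof}

For the lower bounds we take $X$ uniform and $C\equiv1$, and give the estimator extra information. For each subject it observes $X_i$ and a Poisson process on $[0,1]$ with intensity $\lambda_t(X_i)$. The first point of this process, censored at $1$, has the law of $(Y_i,\Delta_i)$. For two deterministic hazards with values in $[1/2,2]$, the laws in this experiment satisfy
\begin{equation}\label{eq:poisson}
d_H^2\le n\int_0^1\big\|\sqrt{\lambda_t}-\sqrt{\smash[b]{\lambda'_t}}\big\|^2dt\le n\int_0^1\|\lambda_t-\lambda'_t\|^2dt .
\end{equation}

\begin{lemma}[Assouad's bound with random hazards]\label{l:assouad}
Let $(e_\kappa)_{\kappa\in\mathcal I}$ be a finite orthonormal system in $L^2(\mathcal X)$. For each $\sigma\in\{0,1\}^{\mathcal I}$, take a random hazard $\lambda\le2$ with $\log\lambda\in\Frb$. Let $P_\sigma$ be the resulting mixture law of the Poisson data, and let $\theta_{\sigma,t}$ be the mean of $\Lambda_t$. Suppose that, for all $t\in[\tau/2,\tau]$ and all $\sigma,\tilde\sigma$ differing in a single coordinate $\kappa$:
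\begin{enumerate}[label=(\roman*)]
\item $P_\sigma$ and $P_{\tilde\sigma}$ are within $1/2$ in total variation;
\item $|\langle\theta_{\sigma,t}-\theta_{\tilde\sigma,t},e_\kappa\rangle|\ge\gamma$;
\item $\E_\sigma\|\Lambda_t-\theta_{\sigma,t}\|^2\le|\mathcal I|\gamma^2/32$.
\end{enumerate}
Then $\Rn^2\gtrsim|\mathcal I|\gamma^2$.
\end{lemma}
\begin{proof}
Clip an arbitrary estimator to $[e^{-2},1]$ and put $\hat\Lambda_t=-\log\hat S_t$, so that $|\hat S_t-S_t|\ge e^{-2}|\hat\Lambda_t-\Lambda_t|$. Draw $\sigma$ uniformly. By (i), two neighbouring laws share a common part of mass at least $1/2$. By (ii), the squared errors of $\langle\hat\Lambda_t,e_\kappa\rangle$ for the two targets sum to at least $\gamma^2/2$. Hence $\E\langle\hat\Lambda_t-\theta_{\sigma,t},e_\kappa\rangle^2\ge\gamma^2/8$ for every $\kappa$. Bessel's inequality and (iii) give
\[
\E\|\hat\Lambda_t-\Lambda_t\|^2\ge\tfrac12\E\|\hat\Lambda_t-\theta_{\sigma,t}\|^2-\E\|\Lambda_t-\theta_{\sigma,t}\|^2\ge|\mathcal I|\gamma^2/32 .
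\]
Integrate over $t\in[\tau/2,\tau]$. The maximal risk is at least this average risk.
\end{proof}

\end{document}
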